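\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}
\title{\bf\Large The Sharp Inflation of False Discovery and Nondiscovery Rates by the Sequential BH Procedure Under Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sequential BH Procedure of Bartroff and Song was stated to control the false discovery rate (FDR) and false nondiscovery rate (FNR) at their nominal levels $\alpha$ and $\beta$ for independent data streams. We show that this fails for every $\alpha,\beta\in(0,1)$ and find the bound that replaces it. If the streams are independent, each satisfies its null or its alternative, and the procedure terminates, then $\FDR\le\alpha\{1+\log(1/(1-\beta))\}$, and symmetrically for FNR. For every $\beta$ the factor is attained in the limit $\alpha\to0$. Positive correlation among the false nulls can raise the factor to $(\beta+o(1))\log(1/\alpha)$. For the rejective version of the procedure, the worst-case FDR under independence is $\alpha\{\log(1/\alpha)-\log\log(1/\alpha)+\gamma-1+o(1)\}$ as $\alpha\to0$, where $\gamma$ is Euler's constant. These lower bounds use partial sums of many normal streams, with specially chosen critical values that vary with the stream and the sample size. A smaller violation occurs with likelihood ratio statistics and specially chosen critical values that are constant in time.
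\end{abstract}

\section{Introduction}

For independent $p$-values, the procedure of \citet{BH}, hereafter BH, has false discovery rate (FDR) at most $K_0\alpha/K$ when $K_0$ of the $K$ null hypotheses are true. \citet{BS} carried the procedure over to data streams. Their Sequential BH Procedure accepts and rejects hypotheses as data arrive and aims to control the false nondiscovery rate (FNR) as well, using only marginal error bounds for each stream. Their Theorems~3.1 and~4.1 give bounds inflated by $\sum_{k\le K}1/k$ under arbitrary dependence, and state that no inflation is needed under independence. They conjecture the same for positive regression dependence.

However, the argument for independent streams has a gap, and its conclusion is false. Our goal is to determine how much inflation independence really requires. Section~\ref{sec:ex} shows the gap with two streams. In Section~\ref{sec:main} we prove that the best inflation factor for FDR valid for all $K$ and $\alpha$ is
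\[
c(\beta)=1+\log\frac1{1-\beta},
\]
where $\beta$ is the nominal \emph{FNR} level. Thus the type~II error bounds are what keep the type~I inflation bounded. This protection weakens when the false nulls are positively correlated, and then no factor depending only on $\beta$ suffices. It is absent from the rejective version of the procedure, whose worst-case FDR we find to within $o(\alpha)$ in Section~\ref{sec:rej}. Section~\ref{sec:impl} explains how the examples are built, and Section~\ref{sec:disc} discusses their scope. The bounds of \citet{BS} for arbitrary dependence are not affected.

The closest earlier work is that of \citet{DSZ} and \citet{Su} on procedures that are self-consistent in the sense of \citet{BR}. With independent true nulls, such procedures have FDR at most $\alpha\{1+\log(1/\alpha)\}$ \citep[Theorem~3]{Su}. This applies to both procedures studied here, and is the best bound free of $K$ that we know of for general test statistics. Su attains it to first order by letting the false null $p$-values depend on the true null ones; see \citet{Wei} for the role of the number of false nulls. Our examples borrow Su's least favorable configuration, in which one true null is rejected along with just enough false nulls. What is new is that the false nulls reach this configuration without seeing the true nulls or, in the independent case, each other.

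A related line of work concerns the choice of a stopping time. \citet{JPW} and \citet{dH} show that BH can exceed its level when applied at a data-dependent time. \citet[Theorem~3.5]{FXR} attain order $\alpha\log(1/\alpha)$ by stopping online BH at a time chosen from the true null $p$-values. In our setting there is no such choice: the procedure follows its own stopping rule to the end.

\section{Motivating Example: Two Independent Streams}\label{sec:ex}

Say that a stream \emph{shows} $s$ if its statistic currently exceeds the rejection boundary calibrated to error probability $s\alpha/K$, but no stricter one. Let $K=2$. The first stream is a true null. With probability $\alpha/2$ it shows 2 at time~1 only, on a disjoint event of probability $\alpha/2$ it shows 1 at time~2 only, and otherwise it shows nothing. At time~3 it crosses its strictest acceptance boundary. The second stream is a false null, independent of the first. It shows 2 at time~1 and nothing at time~2. At time~3 it crosses its strictest acceptance boundary with probability $\beta/2$, and otherwise shows~1. These probabilities meet the marginal requirements \eqref{I}--\eqref{II} below.

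If the true null shows 2, both hypotheses are rejected at time~1. If it shows 1, it is rejected at time~2, and with probability $\beta/2$ it is the only rejection. Hence
\[
\FDR=\frac\alpha2\cdot\frac12+\frac\alpha2\left(\frac12+\frac\beta4\right)
=\frac{K_0\alpha}{K}\left(1+\frac\beta4\right).
\]
The proof in \citet{BS} factors a probability as $P(W_{k,s}\cap U_{s,k})=P(W_{k,s})P(U_{s,k})$. Here $W_{k,s}$ concerns stream $k$, and $U_{s,k}$ is the event that $s-1$ other hypotheses are rejected if the $k$th is. With a fixed sample size the latter event is determined by the other streams. In the example it also depends on \emph{when} the $k$th hypothesis is rejected.

\section{Inflation of FDR and FNR}\label{sec:main}

\subsection{Notation and Setup}

For $k\in[K]=\{1,\ldots,K\}$, stream $k$ has parameter $\theta^{(k)}$, null hypothesis $H^{(k)}$, alternative $G^{(k)}$, and a statistic $\Lambda_n^{(k)}$ computed from its first $n$ observations. The index $n$ ranges over a fixed set of analysis times. The critical values $A_1^{(k)}<\cdots<A_K^{(k)}<B_K^{(k)}<\cdots<B_1^{(k)}$ may depend on $n$, as in \citet[Section~3.2, Remark~(C)]{BS}. For all $s\in[K]$ they satisfy
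\begin{align}
P_{\theta^{(k)}}(\exists n:\ \Lambda_n^{(k)}\ge B_s^{(k)},\ \Lambda_{n'}^{(k)}>A_1^{(k)}\ \forall n'<n)&\le s\alpha/K,\qquad\theta^{(k)}\in H^{(k)},\label{I}\\
P_{\theta^{(k)}}(\exists n:\ \Lambda_n^{(k)}\le A_s^{(k)},\ \Lambda_{n'}^{(k)}<B_1^{(k)}\ \forall n'<n)&\le s\beta/K,\qquad\theta^{(k)}\in G^{(k)}.\label{II}
\end{align}
The \emph{upper level} of stream $k$ at time $n$ is $\min\{s:\Lambda_n^{(k)}\ge B_s^{(k)}\}$, and its \emph{lower level} is $\min\{s:\Lambda_n^{(k)}\le A_s^{(k)}\}$, with $\min\emptyset=\infty$. To show $s$ is to have upper level $s$.

In these terms, the Sequential BH Procedure acts as follows at an analysis preceded by $r$ rejections and $a$ acceptances. Undecided streams are called active.
\begin{enumerate}
\item Find the largest $m\ge0$ such that at least $m$ active streams have upper level at most $r+m$. There are then exactly $m$ such streams; reject their null hypotheses.
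\item Find the largest $m\ge0$ such that at least $m$ active streams have lower level at most $a+m$, and accept their null hypotheses.
\end{enumerate}
Let $R$ be the final number of rejections and $V$ the number of these that are true nulls. Put $\FDP=V/(R\vee1)$ and $\FDR=E(\FDP)$. Likewise, FNR is the expected proportion of false nulls among the acceptances. For this procedure we assume throughout that every hypothesis is decided in finite time almost surely, and that $K_0$ parameters lie in their null hypotheses and the other $K_1=K-K_0$ in their alternatives. We write $\Delta_n=\sum_{j=1}^n1/j$ and $L=\log(1/\alpha)$.

Our lower bounds use the testing problem of \citet[Section~6.2]{BS}. In a \emph{normal design}, the observation vectors are i.i.d.\ multivariate normal with means $\theta^{(k)}$ and unit variances, the hypotheses are $H^{(k)}:\theta^{(k)}\le0$ and $G^{(k)}:\theta^{(k)}\ge1$, and $\Lambda_n^{(k)}$ is the partial sum. We are free to choose $K$, the parameters, the analysis times, and critical values obeying \eqref{I}--\eqref{II}.

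\subsection{The Sharp Factor Under Independence}

All theorems are proved in the Appendix.

\begin{theorem}\label{thm:upper}
In the above setup, if all $K$ streams are independent, then
\begin{align*}
\FDR&\le\frac{K_0\alpha}K\Bigl(1+\sum_{j=1}^{K_1}\frac{\beta^j}j\Bigr)\le c(\beta)\,\alpha,&
\FNR&\le\frac{K_1\beta}K\Bigl(1+\sum_{j=1}^{K_0}\frac{\alpha^j}j\Bigr)\le c(\alpha)\,\beta.
\end{align*}
\end{theorem}

Our main result is that inflation occurs at all nominal levels, and that the function $c$ cannot be lowered at any point.

\begin{theorem}\label{thm:lower}
Let $F^*(\alpha,\beta)$ be the supremum of the FDR of the Sequential BH Procedure over normal designs with independent streams. For all $\alpha,\beta\in(0,1)$,
\begin{equation}\label{every}
F^*(\alpha,\beta)\ge\alpha+\beta(1-\alpha)^2\,\frac{1-(1+\alpha)e^{-\alpha}}\alpha>\alpha.
\end{equation}
For every fixed $\beta\in(0,1)$,
\begin{equation}\label{sharp}
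\lim_{\alpha\to0}\frac{F^*(\alpha,\beta)}\alpha=1+\log\frac1{1-\beta}.
\end{equation}
Both statements hold for FNR with $\alpha$ and $\beta$ interchanged.
\end{theorem}

We make three remarks.
\begin{enumerate}[(A)]
\item At $\alpha=.05$ and $\beta=.2$, the worst-case FDR under independence lies between $.0543$ and $.0612$.
\item Since $c$ is increasing and at least 1, running the procedure at nominal levels $\alpha/c(\beta)$ and $\beta/c(\alpha)$ restores $\FDR\le\alpha$ and $\FNR\le\beta$ for independent streams. For targets $.05$ and $.2$, nominal levels $.0408$ and $.190$ suffice for every $K$.
\item The FDR statement of \citet{BS} assumes independence only among the true nulls. The examples in Theorem~\ref{thm:lower} have all streams independent, so strengthening that assumption does not rescue it.
\end{enumerate}

\subsection{Positive Dependence}

For the fixed-sample BH bound it is enough that
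\begin{equation}\label{N}
\text{each true null stream is independent of the collection of all other streams.}
\end{equation}
For the sequential procedure, dependence among the false nulls changes the order of the FDR.

\begin{theorem}\label{thm:pos}
Under \eqref{N}, the Sequential BH Procedure has $\FDR\le\alpha\{1+\beta L/(1-\alpha)\}$. For fixed $\beta$ and $\alpha\to0$, there are normal designs satisfying \eqref{N}, with all correlations nonnegative, for which $\FDR\ge(1-o(1))\,\alpha\beta L$.
\end{theorem}

Normal statistics with nonnegative correlations are the standard example of positive regression dependence \citep{BY}. The conjecture of \citet[Section~7]{BS} therefore fails even if an arbitrary inflation factor depending on $\beta$ is allowed.

\section{The Rejective Sequential BH Procedure}\label{sec:rej}

The rejective procedure applies only Step~1, at times $n<\overline N$, and accepts all remaining hypotheses at the truncation point $\overline N$. In place of \eqref{I}--\eqref{II} it requires
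\begin{equation}\label{Irej}
P_{\theta^{(k)}}(\exists n<\overline N:\ \Lambda_n^{(k)}\ge B_s^{(k)})\le s\alpha/K,\qquad s\in[K],\ \theta^{(k)}\in H^{(k)}.
\end{equation}
Normal designs for this procedure are defined using \eqref{Irej}.

\begin{theorem}\label{thm:rej}
The supremum of the FDR of the rejective procedure, over all $K$, $\overline N$, independent streams, and tests satisfying \eqref{Irej}, is
\[
\alpha\left\{\log\frac1\alpha-\log\log\frac1\alpha+\gamma-1+o(1)\right\}\qquad\text{as }\alpha\to0,
\]
where $\gamma$ is Euler's constant. The expansion is the same if the supremum is restricted to normal designs with independent streams, or enlarged to all streams satisfying \eqref{N}. At $\alpha=.05$ each of these suprema exceeds $.10$.
\end{theorem}

Independence between the true and false nulls thus improves Su's bound $\alpha(1+L)$ by $\alpha\{\log L+2-\gamma+o(1)\}$, and by no more.

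\section{Implementation of the Examples}\label{sec:impl}

\subsection{Normal Data Streams}

We describe the examples in a limit experiment with $d$ false nulls and very many true nulls. A \emph{schedule} is a finite sequence of looks, divided into consecutive \emph{phases}. Each phase has a finite, possibly empty, set $I$ of positive integers, and the sets of different phases are disjoint. At each look, each false null has one of three instructions: ``show $s$'', ``show $s$ if strong'', or, by default, ``show nothing''. At the last look each has the instruction ``show 1 if strong''.

A schedule is run as follows. Let $N_1,N_2,\ldots$ be independent Poisson$(\alpha)$ variables. For each phase and each $s$ in its set, there are $N_s$ true nulls that show $s$ throughout that phase and nothing at other looks. Independently of these counts, each false null is \emph{strong} with probability $1-\beta$. In the \emph{independent} version these $d$ events are independent, and in the \emph{linked} version they coincide. Step~1, which does not involve $K$, is applied at every look, and the remaining hypotheses are then accepted. Let $F(\alpha,\beta)$ be the expected FDP.

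\begin{lemma}\label{lem:real}
Fix a schedule, $\alpha,\beta\in(0,1)$, and $\varepsilon>0$. There is a normal design in which the Sequential BH Procedure has $\FDR>F(\alpha,\beta)-\varepsilon$. For the independent version its streams are independent. For the linked version they satisfy \eqref{N} and have nonnegative correlations. There is also a normal design with independent streams in which the rejective procedure has $\FDR>F(\alpha,1)-\varepsilon$.
\end{lemma}

Our schedules offer levels in decreasing order. If $s-1$ false nulls show $s$, nothing is rejected unless a true null joins them. If none does, they withdraw and fewer of them offer a smaller level. A lone true null at level $s$ then produces an FDP of $1/s$, unless other false nulls are rejected later. The strong ones always are, and in the independent version there are about $(1-\beta)d$ of them. This suggests the factor
\begin{equation}\label{integral}
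\int_0^1\frac{dx}{\max\{1-\beta,x\}}=c(\beta).
\end{equation}
To attain it, an offer at a level above $(1-\beta)d$ must include nearly all the strong streams, although no stream knows which others are strong. The proof of \eqref{sharp} arranges this by trying all subsets.

\subsection{Simple Hypotheses and Constant Critical Values}

Time-varying critical values are not needed for a violation.

\begin{theorem}\label{thm:sprt}
Let $(\alpha,\beta)=(.05,.2)$, or let $\beta\in(0,1)$ be arbitrary and $\alpha$ sufficiently small. For all large $K$ there are independent streams of i.i.d.\ data, simple null and alternative hypotheses, and critical values not depending on $n$, such that the log-likelihood ratio statistics satisfy \eqref{I}--\eqref{II} and the Sequential BH Procedure has $\FDR>\alpha$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Our examples show what can be deduced from the marginal error bounds and independence. They are not typical designs: $K$ is large, the critical values are chosen adversarially, and the schedule for \eqref{sharp} has exponentially many looks in $d$.

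More can be said for particular tests. Suppose the streams are independent, the hypotheses are simple, $\Lambda_n^{(k)}$ is the log-likelihood ratio, and $B_s^{(k)}\ge\log(K/(s\alpha))$. Every rejected stream then has likelihood ratio at least $K/(R\alpha)$ when it stops, and optional stopping gives $\FDR\le K_0\alpha/K$. This is the e-BH argument \citep{WR,WDR}. The Wald values of \citet{BS} without overshoot correction fall short of these thresholds by at most $-\log(1-\beta/K)$, so for them the inflation is at most $1/(1-\beta/K)$. Our results therefore do not conflict with the Bernoulli simulations of that paper. The exact worst case at a fixed $\alpha$, which Remark~(A) only brackets, remains open.

\section*{Appendix: Proofs}

Let $Y_k$ be the least $s$ for which the event in \eqref{I} occurs, using \eqref{Irej} instead for the rejective procedure. Define $Z_k$ in the same way from \eqref{II}. Each is $\infty$ if there is no such $s$, and each depends only on stream $k$. A stream rejected at time $n$ has upper level at most $R$ at that time. It cannot have had lower level 1 earlier, since it would have been accepted. This and the symmetric argument give
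\begin{equation}\label{self}
k\text{ rejected}\ \Longrightarrow\ Y_k\le R,\qquad\qquad k\text{ accepted in Step 2}\ \Longrightarrow\ Z_k\le K.
\end{equation}
This step is also in \citet{BS}. Negating the statistics and interchanging nulls with alternatives interchanges FDR with FNR and $\alpha$ with $\beta$. In a normal design this is achieved by replacing each observation $X$ by $1-X$. So we treat only FDR.

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $N(r)$ be the number of true nulls with $Y_k\le r$. For $0\le t\le K_1$ put
\begin{equation}\label{M}
v_t=\max\{v\ge0:N(v+t)\ge v\},\qquad M_t=\frac{v_t}{(v_t+t)\vee1}.
\end{equation}
Give each true null the $p$-value $p_k=\min\{\alpha Y_k/K,1\}$. These are independent, and $P(p_k\le u)\le u$ by \eqref{I}. The variable $M_t$ is the FDP of the fixed-sample BH procedure applied to these, $t$ zeros, and $K_1-t$ ones. Hence $EM_t\le K_0\alpha/K$ \citep{BH,BY}.

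Let $t\ge1$. We have $v_{t-1}\le v_t$, so if $v_t=0$ then $M_{t-1}=M_t=0$. Otherwise
\[
M_{t-1}\le\frac{v_t}{v_t+t-1}=M_t+\frac{M_t}{v_t+t-1}\le M_t+\frac{M_t}t.
\]
Summing these increments gives, for $0\le g\le K_1$,
\begin{equation}\label{max}
E\max_{g\le t\le K_1}M_t\le EM_{K_1}+\sum_{t=g+1}^{K_1}\frac{EM_t}t\le\frac{K_0\alpha}K(1+\Delta_{K_1}-\Delta_g).
\end{equation}

Let $T=R-V$, and let $\Gamma$ be the number of false nulls with $Z_k=\infty$. By \eqref{self} these false nulls are never accepted, so they are rejected and $T\ge\Gamma$. Also by \eqref{self}, $N(V+T)\ge V$, so $V\le v_T$. Thus
\begin{equation}\label{path}
\FDP\le M_T\le\max_{\Gamma\le t\le K_1}M_t.
\end{equation}
Since $\Gamma$ is independent of the true null streams, \eqref{max} gives $\FDR\le(K_0\alpha/K)(1+\Delta_{K_1}-E\Delta_\Gamma)$. By \eqref{II} with $s=K$ and independence, $\Gamma$ is stochastically at least Binomial$(K_1,1-\beta)$. Using $\Delta_g=\int_0^1(1-x^g)/(1-x)\,dx$,
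\[
E\Delta_\Gamma\ge\int_0^1\frac{1-\{\beta+(1-\beta)x\}^{K_1}}{1-x}\,dx=\int_\beta^1\frac{1-y^{K_1}}{1-y}\,dy=\Delta_{K_1}-\sum_{j=1}^{K_1}\frac{\beta^j}j.
\]
This proves the theorem.\qed

\subsection*{Proof of Lemma~\ref{lem:real}}

Fix $\alpha'\in(0,\alpha)$ and $\beta'\in(0,\beta)$. We construct designs that satisfy \eqref{I}--\eqref{II} for large $K$ and whose FDR tends to $F(\alpha',\beta')$ as $K\to\infty$. This suffices because $F$, the mean of a bounded function of finitely many Poisson and Bernoulli variables, is continuous.

\emph{The design.} Take $\theta^{(k)}=1$ for $k\le d$ and $\theta^{(k)}=0$ for $k>d$. The streams are independent, except that in the linked version the first $d$ have common correlation $1-1/K$. With $\Phi$ the standard normal c.d.f., define $\xi$, $z_i$, $s_0$ and $D$ by
\[
\Phi(\xi)=\beta',\quad1-\Phi(z_i)=\frac{i\alpha'}K,\quad s_0=\Bigl\lceil\frac{K(\beta+\beta')}{2\beta}\Bigr\rceil,\quad D=\Bigl\lceil\frac K{\sqrt{\log K}}\Bigr\rceil.
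\]
Only boundedly many $z_i$ are used, and each has $z_i^2\sim2\log K$. Look $j$ of phase $p$ takes place at $n=K+pD+j$. Let $n^*$ be one more than the time of the last look. Every $n\ge n^*$ is also an analysis time. The critical values are as follows.
\begin{itemize}
\item At a look in a phase with set $I$, all $A_s^{(k)}=-n$. For $k>d$, $B_s^{(k)}=z_{|I\cap[s]|}\sqrt n$ if $I\cap[s]\ne\emptyset$. For $k\le d$ and $s\ge u$, $B_s^{(k)}=n/2$ under the instruction ``show $u$'', and $B_s^{(k)}=n+\xi\sqrt n$ under ``show $u$ if strong''. All other $B_s^{(k)}$ equal $2n$.
\item At $n=n^*$, all $B_s^{(k)}=2n$. For $k>d$, $A_s^{(k)}=n/3$. For $k\le d$, $A_s^{(k)}=n+\xi\sqrt n$ if $s\ge s_0$, and $A_s^{(k)}=-n$ otherwise.
\item At $n>n^*$, all $A_s^{(k)}=n/3$ and $B_s^{(k)}=2n/3$.
\end{itemize}
To make the ordering strict, add $1-s/K$ to $B_s^{(k)}$ and subtract it from $A_s^{(k)}$. The procedure terminates by the strong law of large numbers.

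\emph{The marginal bounds.} For a given stream let $W_n=(\Lambda_n^{(k)}-n\theta^{(k)})/\sqrt n$. Differences $W_n-W_{n'}$ within a phase have variance $O(1/K)$. By normal tail bounds, outside an event of probability $o(K^{-2})$,
\begin{equation}\label{regular}
|W_n|<\sqrt n/4\ \text{ for all }n\ge K,\qquad|W_n-W_{n'}|\le K^{-1/4}\ \text{ within each phase.}
\end{equation}
We bound the left sides of \eqref{I} and \eqref{II} by the probabilities of ever crossing $B_s^{(k)}$ and $A_s^{(k)}$. These are largest at $\theta^{(k)}=0$ and $\theta^{(k)}=1$, respectively. Then \eqref{regular} gives \eqref{I} for $k\le d$, and gives \eqref{II} unless $k\le d$ and $s\ge s_0$. In that case the probability is at most $\beta'+o(1)\le s_0\beta/K$.

It remains to check \eqref{I} for $k>d$ and $\theta^{(k)}=0$. Let $W$ be the value of $W_n$ at the first look of a phase with set $I$. For each $i$ used, $P(|W-z_i|\le2K^{-1/4})=o(1/K)$. So, outside an event of probability $o(1/K)$, the upper level is constant during the phase and lies in $I\cup\{\infty\}$. It takes each value in $I$ with probability $(\alpha'+o(1))/K$. The sets $I$ are disjoint, so the probability of ever showing a level at most $s$ is at most $s\alpha'/K+o(1/K)$, uniformly in $s$. This gives \eqref{I} for large $K$.

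\emph{The limit.} Let $W,W'$ belong to the first looks of two different phases. Their correlation $\rho$ has $1-\rho$ of order $1/\sqrt{\log K}$. Let $z$ be the smallest $z_i$ used. Since $e^{x^2/2}\{1-\Phi(x)\}$ is decreasing,
\[
P(W\ge z,\,W'\ge z)\le P(W+W'\ge2z)\le\{1-\Phi(z)\}e^{-z^2(1-\rho)/4}=o(1/K).
\]
So, with probability tending to 1, no true null shows a level in two phases. The multinomial counts of true nulls at the various levels converge to independent Poisson$(\alpha')$ variables.

Call $k\le d$ strong if its $W_K$ exceeds $\xi$. These events have the required joint law in the limit, and are independent of the true nulls. All looks and $n^*$ are at times $n\sim K$, where $W_n-W_K\to0$ in probability. Hence, with probability tending to 1, the false nulls follow their instructions, nothing is accepted before $n^*$, and the strong streams are rejected before $n^*$. Also with probability tending to 1, at $n^*$ every active true null has lower level 1 and every active false null has lower level $s_0$. There are $K-O_P(1)$ active streams and $K-s_0\to\infty$, so all are accepted. Thus $\FDR\to F(\alpha',\beta')$.

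For the rejective procedure take $\overline N=n^*$, discard the lower critical values, and treat ``show $u$ if strong'' as ``show nothing''.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

We use the independent version of Lemma~\ref{lem:real}.

\emph{Proof of \eqref{sharp}.} Theorem~\ref{thm:upper} gives the upper bound. For the lower bound let $d=\lceil\alpha^{-1/2}\rceil$ and $d_0=\lfloor d-d^{2/3}\rfloor$. For $s\in[d_0]$ put
\[
j_s=\min\{j\ge0:(1-\beta)d+\beta j\ge s+d^{2/3}\}\le d,\qquad C_s=\{i\in[d]:i\le j_s\text{ or $i$ is strong}\}.
\]
Then $C_1\subseteq\cdots\subseteq C_{d_0}$. The schedule has phases labeled $s=d_0,d_0-1,\ldots,1$, in that order, with sets $\{s\}$. Phase $s$ has one look for each $J\subseteq[d]$ of size $s-1$. At that look, $i\in J$ has the instruction ``show $s$'' if $i\le j_s$, and ``show $s$ if strong'' otherwise. The false nulls showing $s$ are therefore those in $J\cap C_s$. A final phase with empty set contains the required last look.

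Suppose that $N_s=1$ and the other $d_0-1$ counts vanish, which has probability $\alpha e^{-\alpha d_0}$. Suppose also that $|C_s|\ge s-1$. In a phase $s'>s$, at most $s'-1$ streams show anything at any look, and they show $s'$, so nothing is rejected. In phase $s$, at the first look with $J\subseteq C_s$, exactly $s$ streams show $s$, and the true null is rejected. From phase $s$ onward, no false null outside $C_s$ shows anything. Hence $\FDP\ge1/(|C_s|+1)$.

The variable $|C_s|$ has variance at most $d$. Its mean $(1-\beta)d+\beta j_s$ lies between $s+d^{2/3}$ and $\max\{(1-\beta)d,\,s+d^{2/3}+1\}$. By Chebyshev's inequality, with probability at least $1-d^{-1/3}$,
\[
s\le|C_s|\le\max\{(1-\beta)d,s\}+2d^{2/3}+1.
\]
The events considered for different $s$ are disjoint, and $C_s$ is independent of the counts. Therefore
\[
\frac{F(\alpha,\beta)}\alpha\ge e^{-\alpha d}(1-d^{-1/3})\sum_{s=1}^{d_0}\frac1{\max\{(1-\beta)d,s\}+2d^{2/3}+2}.
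\]
As $\alpha\to0$ the right side tends to the integral \eqref{integral}.

\emph{Proof of \eqref{every}.} Take $d=1$ and two phases of one look each. The first has set $\{2\}$ and instruction ``show 2''. The second has set $[m]\setminus\{2\}$ and instruction ``show 1 if strong''. Define $v_t$ and $M_t$ for $t=0,1$ by \eqref{M}, now with $N(r)=N_1+\cdots+N_r$. The $v_t$ are finite almost surely because $\alpha<1$.

Consider the event $v_1<m$. If $N_2\ge1$, the false null and $N_2$ true nulls are rejected at the first look, and the final FDP is $M_1$. If $N_2=0$, nothing happens at the first look, and the FDP is $M_1$ or $M_0$ according as the false null is strong or not. Letting $m\to\infty$,
\begin{equation}\label{gain}
F^*(\alpha,\beta)\ge EM_1+\beta E[(M_0-M_1)1\{N_2=0\}].
\end{equation}

We use three classical facts. The first is the ballot theorem, $P(N(j)<j\text{ for all }j\ge1)=1-\alpha$ \citep{Tak}. The second is the count of parking functions: exactly $(v+1)^{v-1}$ sequences in $[v+1]^v$ have order statistics $y_{(i)}>i$ for all $i$. The third is the Lagrange expansion $\sum_{v\ge0}x(x+v)^{v-1}z^v/v!=e^{x\alpha}$, where $z=\alpha e^{-\alpha}$. See \citet[Chapter~5]{Stan} for the last two. The cases $x=1$ and $x=-1$, and the derivative at $x=0$, give
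\begin{equation}\label{tree}
\sum_{v\ge1}\frac{(v+1)^{v-1}z^v}{v!}=e^\alpha-1,\quad
\sum_{v\ge1}\frac{v^vz^v}{(v+1)!}=\frac{e^\alpha-1-\alpha}\alpha,\quad
\sum_{v\ge1}\frac{v^{v-1}z^v}{v!}=\alpha.
\end{equation}

We have $v_1=v$ exactly when $N(v+1)=v$ and $N(v+1+j)-N(v+1)<j$ for all $j\ge1$. So
\[
P(v_1=v)=(1-\alpha)e^{-\alpha}(v+1)^vz^v/v!,
\]
and \eqref{tree} gives $EM_1=1-E\{1/(v_1+1)\}=\alpha$.

Given $v_1=v\ge1$, the $v$ levels not exceeding $v+1$, listed in random order, are uniform on $[v+1]^v$. Also $M_0-M_1=1/(v+1)-1\{M_0=0\}$, and $M_0=0$ exactly when $y_{(i)}>i$ for all $i$. A sequence with this property contains at most one 2. Deleting the 2 and subtracting 1 from the other entries shows that $v\cdot v^{v-2}$ such sequences contain one. In all, $v^v$ sequences in $[v+1]^v$ contain no~2. The case $v_1=0$ contributes nothing, so
\begin{align*}
E[(M_0-M_1)1\{N_2=0\}]&=(1-\alpha)e^{-\alpha}\sum_{v\ge1}\frac{z^v}{v!}\Bigl\{\frac{v^v}{v+1}-(v+1)^{v-1}+v^{v-1}\Bigr\}\\
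&=(1-\alpha)^2e^{-\alpha}(e^\alpha-1-\alpha)/\alpha
\end{align*}
by \eqref{tree}. Substituting in \eqref{gain} gives \eqref{every}.\qed

\subsection*{Proof of Theorem~\ref{thm:pos}}

Under \eqref{N}, both \eqref{max} and \eqref{path} still hold, and $\Gamma$ is independent of the true nulls. We also use the argument of \citet{Su}. If $M_t\ge u>0$ for some $t$, then for some $j\ge1$ the $j$th smallest true null $p$-value is at most $(\alpha/u)j/K_0$. By the inequality of \citet{Simes} this has probability at most $\alpha/u$. Hence $E\max_tM_t\le\int_0^1\min\{1,\alpha/u\}\,du=\alpha(1+L)$.

If $K_1=0$, \eqref{max} gives $\FDR\le\alpha$. Otherwise put $U=1-\Gamma/K_1$, so that $EU\le\beta$ and $\Delta_{K_1}-\Delta_\Gamma\le-\log(1-U)$. Conditioning on $\Gamma$ and using the convexity of $-\log(1-u)$ on $[0,1-\alpha]$,
\[
\FDR/\alpha\le1+E\min\{L,-\log(1-U)\}\le1+\frac{L\,EU}{1-\alpha}\le1+\frac{\beta L}{1-\alpha}.
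\]

For the lower bound take $d=m-1$ and phases $s=m,\ldots,1$ with sets $\{s\}$, followed by the required last look in a phase with empty set. Phase $s$ has one look, at which false nulls $1,\ldots,s-1$ show $s$. Suppose no stream is strong and $s\le m$ is the largest index with $N_s\ge1$. Nothing is rejected before phase $s$. In that phase $s-1$ false nulls and $N_s$ true nulls are rejected, and no false null is rejected afterward. So $\FDP\ge1/s$, and
\begin{equation}\label{desc}
F(\alpha,1)\ge(1-e^{-\alpha})\sum_{s=1}^m\frac{e^{-\alpha(m-s)}}s\ge\alpha e^{-\alpha m}\Delta_m.
\end{equation}
With $m=\lceil1/(\alpha L)\rceil$ we have $e^{-\alpha m}=1-1/L+O(L^{-2})$ and $\Delta_m=L-\log L+\gamma+o(1)$. Thus
\begin{equation}\label{three}
F(\alpha,1)\ge\alpha\{L-\log L+\gamma-1+o(1)\}.
\end{equation}
In the linked version no stream is strong with probability $\beta$, so $F(\alpha,\beta)\ge\beta F(\alpha,1)$. Now apply Lemma~\ref{lem:real}.\qed

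\subsection*{Proof of Theorem~\ref{thm:rej}}

The lower bound follows from \eqref{three} and Lemma~\ref{lem:real}. For $\alpha=.05$ and $m=8$, the middle expression in \eqref{desc} exceeds $.103$.

For the upper bound assume \eqref{N}. Using a separate independent randomization for each true null, decrease $Y_k$ so that $P(Y_k=s)=\alpha/K$ for all $s\in[K]$. This preserves \eqref{self} and independence.

Let $R^{(k)}$ be the number of rejections when stream $k$ is replaced by one that never shows a level. The rejected set after an analysis is the largest set $\mathcal R$ whose members were each either rejected earlier or have current upper level at most $|\mathcal R|$; sets with this property are closed under unions. By induction over the analyses, the rejected sets of the modified run are contained in those of the original run, with equality if $k$ is never rejected. So $R^{(k)}\le R$, with equality unless $k$ is rejected.

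Put $x=\lceil1/(\alpha L^2)\rceil$ and $p=P(R>x)$. A true null $k$ is rejected with probability at most $\alpha$, so
\[
p-\alpha\le P(R^{(k)}>x)\le p.
\]
Write $\FDP=Q_1+Q_2$, where $Q_1$ is the contribution of rejected true nulls with $Y_k\le x$. Each of these contributes $1/R\le1/Y_k$, and at most $1/x$ if $R^{(k)}>x$. Since $Y_k$ and $R^{(k)}$ are independent,
\begin{equation}\label{Q1}
EQ_1\le\alpha\{(1-p+\alpha)\Delta_x+p\}.
\end{equation}

If $Q_2>0$ then $R>x$ by \eqref{self}, so $P(Q_2>u)\le p$ for $u>0$. Suppose $Q_2=j/R>u$. If $j=1$, some true null has $x<Y_k<1/u$, which has probability at most $\alpha(1/u-x)^+$. If $j\ge2$, at least $j$ true nulls have $Y_k<j/u$. The probability that this happens for some $j\ge2$ is at most
\[
\min\Bigl\{1,\sum_{j\ge2}\frac{(\alpha j/u)^j}{j!}\Bigr\}\le\min\Bigl\{1,\sum_{j\ge2}(e\alpha/u)^j\Bigr\}\le(2e\alpha/u)^2.
\]
Therefore
\begin{align}
EQ_2&\le\int_0^\infty\min\{p,\alpha(1/u-x)^+\}\,du+\int_0^\infty\min\{p,(2e\alpha/u)^2\}\,du\nonumber\\
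&=\alpha\log\Bigl(1+\frac p{\alpha x}\Bigr)+4e\alpha\sqrt p.\label{Q2}
\end{align}
Add \eqref{Q1} and \eqref{Q2}, and use $4e\sqrt p\le p\sqrt L+4e^2/\sqrt L$. With $h=\Delta_x-1-\sqrt L\sim L$,
\[
\FDR/\alpha\le(1+\alpha)\Delta_x+\log(1+pL^2)-ph+4e^2/\sqrt L.
\]
The inequality $\log y\le y-1$ at $y=h(1+pL^2)/L^2$ gives
\[
\log(1+pL^2)-ph\le\log(L^2/h)-1+h/L^2=\log L-1+o(1).
\]
Finally, $(1+\alpha)\Delta_x=L-2\log L+\gamma+o(1)$. All error terms depend only on $\alpha$, which completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:sprt}}

Put $q=\alpha/K$ and let $K$ be large. Critical values specified only by an interval are chosen in it in strict order.

Streams $k\ge2$ are true nulls with values in $\{0,1,2\}$. The probabilities of these values are $(1-\sqrt q,\ \sqrt q-q,\ q)$ under the null and $(q^3,\ 3/4,\ 1/4-q^3)$ under the alternative. The three likelihood ratios are asymptotic to $q^3$, $3/(4\sqrt q)$ and $1/(4q)$. Take
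\[
e^{B_1}=\frac1{2q},\qquad e^{B_s}\in\Bigl[\frac1{6q},\frac1{5q}\Bigr]\ \ (s\ge2),\qquad e^{A_s}\in[q^2,2q^2].
\]
A first observation of 0 gives lower level 1, a first observation of 1 crosses no boundary, and a first observation of 2 gives upper level 2. After a nonzero first observation, the second gives lower level 1 if it is 0, and upper level 1 otherwise. So the probability in \eqref{I} is $q$ for $s=1$ and at most $2q$ for $s\ge2$. The probability in \eqref{II} is at most $2q^3\le\beta/K$.

Stream 1 is a false null with Bernoulli data. Its success probability is $q^2$ under the null and a fixed $p\in(\sqrt{1-\beta},1)$ under the alternative. The log-likelihood ratio increments are $u=\log(p/q^2)$ and $-w=\log\{(1-p)/(1-q^2)\}$. With $s_0=\lceil K(1-p^2)/\beta\rceil$, take
\begin{gather*}
B_1=3u/2,\qquad B_s\in(u-w/2,\,u]\ \ (s\ge2),\\
A_s\in[u-w,\,u-w/2)\ \ (s\ge s_0),\qquad A_s\le\log(\beta/K)\ \ (s<s_0).
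\end{gather*}
The maximal inequality for likelihood ratio martingales gives \eqref{I}, since $e^{-B_K}=O(q^2)$. It also gives \eqref{II} for $s<s_0$. For $s\ge s_0$, the event in \eqref{II} excludes two initial successes, so its probability is at most $1-p^2\le s\beta/K$.

Let $N_1$ and $N_2$ count the true nulls that begin $(1,1)$ and $(2,0)$. These converge to independent Poisson$(\alpha)$ variables. With probability tending to 1, no stream begins $(1,2)$, $(2,1)$ or $(2,2)$, and at least $s_0$ true nulls are accepted at time~1. On this event every hypothesis is decided by time~2, as follows.

If stream 1 begins with a failure, it is accepted at once, and $\FDP=1\{N_1\ge1\text{ or }N_2\ge2\}$. If it begins with a success, it shows 2 at time~1, and $\FDP=(N_1+N_2)/(N_1+N_2+1)$ with one exception. The exception is when $N_2=0$ and the second observation is a failure, in which case stream 1 is accepted and $\FDP=1\{N_1\ge1\}$. Hence the FDR tends to
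\[
(1-p)\{1-(1+\alpha)e^{-2\alpha}\}+p\Bigl\{1-\frac{1-e^{-2\alpha}}{2\alpha}\Bigr\}+p(1-p)e^{-\alpha}\,\frac{1-(1+\alpha)e^{-\alpha}}\alpha.
\]
As $\alpha\to0$ this is $\alpha\{1+p(1-p)/2\}+O(\alpha^2)$. For $\alpha=.05$, $\beta=.2$ and $p=.9$ it exceeds $.0505$.\qed

\end{document}
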